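\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\accel}{\mathrm{accel}}
\newcommand{\vaff}{v_{\mathrm{aff}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\done}{\hfill$\square$}

\title{The Acceleration Law of Flow-Matching Uncertainty:\\ Sharp Global Bounds and Single-Run Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) policies do not report how uncertain their actions are. Rao et al.\ (2026) proposed to infer this from the acceleration $v'$ of one denoising trajectory. Their quantitative guarantee for this proxy holds in expectation, for a vanishing spread of fixed shape. We remove these restrictions. First, for every target with covariance $\Sigma$, we prove an exact identity which implies
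\[
4\,\E\int_0^1 s(1-s)^3\|v'(s)\|^2\,ds\;\ge\;\tr\Sigma ,
\]
with equality if and only if the target is Gaussian. The reverse inequality holds up to a factor $2$ for log-concave targets, and up to an optimal logarithmic factor for Gaussian mixtures with a common isotropic covariance. Second, we prove that with probability $1-\delta$ the velocity variation of a single run is at least $\delta/12$ times an explicit norm of the truncated covariance. This holds for every target, dimension and step count, and for learned fields up to their error at two states. A matching upper bound for bounded targets shows that single runs can rank targets of different shapes.
\end{abstract}

\section{Introduction}

\begin{flushright}
\small\emph{``Nature loves to hide.''}\\
--- Heraclitus, fragment 123
\end{flushright}

Flow matching \citep{lipman,liu23} generates an action by transporting Gaussian noise along a velocity field. A controller usually has time for one such run, and the resulting action does not show how different a second run might have been.

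\citet{rao} approached this problem geometrically. Their Theorem~2 shows that the mean-square distance of the field from an affine contraction is a lower bound on the target variance. They then measure this distance indirectly, through the normalized velocity variation of one trajectory, called $\accel$. Their Proposition~A.4 shows that the expected $\accel$ grows linearly with the variance as the variance leaves zero.

However, these results do not cover the case that matters most to a monitor. The first says that a distorted field implies uncertainty, whereas a monitor also needs uncertainty to show up in the run it observes. The second is asymptotic, averages over the noise, and compares only targets of the same shape. Rao et al.\ also exhibit uncertain targets with an unaccelerated trajectory, and \citet{zhao} prove that one trajectory cannot identify the variance exactly. This leads to our question: \emph{how much acceleration does uncertainty force, and how often can one run miss it?}

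Our contributions are as follows.
\begin{itemize}
\item \textbf{An exact acceleration law.} The expected squared acceleration, with a suitable time weight, equals the target variance plus the integrated squared second derivative of the field (Theorem~1). Only a finite second moment is needed.
\item \textbf{Sharp global faithfulness.} At fixed covariance, Gaussian targets accelerate least. The weighted acceleration is comparable to the variance for log-concave and multimodal families, at any spread and in any dimension (Theorem~2). It increases strictly with the spread for almost every noise draw (Theorem~3).
\item \textbf{A guarantee for the deployed read.} The numerator of $\accel$ obeys a dimension-free small-ball inequality with the optimal linear rate, for any solver (Theorem~4). For bounded targets the resulting scale is exact up to constants (Theorem~5).
\item \textbf{A converse at the level of states.} States where the field is nearly an affine contraction carry little posterior covariance, with sharp constant $1$ (Theorem~6).
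\end{itemize}
Complete proofs are in the appendices.

\section{The Exact Geometry of FM Acceleration}

\subsection{Preliminaries}

\paragraph{Setup.}
Fix an observation. The action $x_1\in\R^D$ has finite second moment, mean $a^\star$ and covariance $\Sigma$, and we put $\xi=x_1-a^\star$. For independent $x_0\sim\mathcal N(0,I)$ let $x_s=sx_1+(1-s)x_0$. The exact field, its Jacobian and the field of a deterministic action are
\[
v(x,s)=\frac{\E[x_1\mid x_s=x]-x}{1-s},\qquad J=\nabla_x v,\qquad \vaff(x,s)=\frac{a^\star-x}{1-s}.
\]
The exact trajectory solves $x'(s)=v(x(s),s)$ with $x(0)=x_0$, and $x(s)$ has the law of $x_s$. Its acceleration is $v'(s)=\frac{d}{ds}v(x(s),s)$. For a prefix $[0,\tau]$ with $\tau\in(0,1)$ we always write
\[
\beta=\tau/(1-\tau).
\]

\paragraph{Two reads of a trajectory.}
Define
\[
V_\tau=\int_0^\tau\|v'(s)\|\,ds,\qquad W_\tau=4\int_0^\tau s(1-s)^3\|v'(s)\|^2\,ds .
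\]
The score $\accel_\tau$ is $V_\tau$ divided by the mean speed on $[0,\tau]$. The \emph{acceleration energy} $W_\tau$ uses the same velocities. For $u\in\R^D$, we write $W_\tau(u)$ for the energy with $(u\cdot v')^2$ in place of $\|v'\|^2$.

\paragraph{The results we strengthen.}
Theorem~2 and Proposition~A.4 of \citet{rao} give, respectively,
\begin{gather}
(1-\tau)^2\,\E\|(v-\vaff)(x_\tau,\tau)\|^2\le\tr\Sigma,\label{eq:old1}\\
\E\,\accel_\tau=\kappa(\tau)\sigma^2+O(\sigma^3)\quad\text{as }\sigma\to0.\label{eq:old2}
\end{gather}
In \eqref{eq:old2} the target is $a^\star+\sigma\xi$ for a fixed $\xi$ with sufficiently many moments, and $\kappa(\tau)>0$.

\subsection{What Does Acceleration Measure?}

Rao et al.\ consider three signs of uncertainty: the deviation $v-\vaff$, the Jacobian excess $J+I/(1-s)$, and the acceleration. One equation relates all three.

\begin{quote}
\textbf{Theorem 1. (Acceleration law)}
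\emph{For every target, every $u\in\R^D$ and every $\tau\in(0,1)$,}
\begin{equation}\label{eq:prefix}
\E W_\tau(u)=(1-\tau)^2\,\E\bigl(u\cdot(v-\vaff)\bigr)^2+(1-\tau)^4\,\E\bigl\|\bigl(J+\tfrac{I}{1-\tau}\bigr)u\bigr\|^2+R_\tau(u),
\end{equation}
\emph{where the fields are evaluated at $(x_\tau,\tau)$ and}
\[
R_\tau(u)=2\int_0^\tau\frac{(1-s)^5}{s}\,\E\bigl\|\nabla_x^2(u\cdot v)(x_s,s)\bigr\|_F^2\,ds .
\]
\emph{On the full path,}
\begin{equation}\label{eq:law}
\boxed{\;\E W_1(u)=u^\top\Sigma u+R_1(u).\;}
\end{equation}
\emph{Both identities hold in $[0,\infty]$.\\ (acceleration $=$ uncertainty $+$ nonlinearity)}
\end{quote}

Summed over a basis, the first term of \eqref{eq:prefix} is the left side of \eqref{eq:old1}. Because the law holds in each direction, it applies unchanged to standardized coordinates and to blocks of coordinates, such as one arm of a robot.

The proof rests on one observation: the acceleration is a weighted Laplacian of the posterior mean. Bochner's formula computes its mean square. With the weight $s(1-s)^3$, every term of the result except a nonnegative one is a total derivative in time.

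\subsection{Which Targets Accelerate Least?}

\begin{quote}
\textbf{Theorem 2. (Global faithfulness)}
\begin{enumerate}\itshape
\item[(a)] Every target satisfies $\E W_1(u)\ge u^\top\Sigma u$. Moreover, $\E W_1=\tr\Sigma$ if and only if the target is Gaussian, possibly degenerate.
\item[(b)] If $\Sigma$ has eigenvalues $\lambda_i$, then $\E W_\tau\ge\sum_i\psi(\lambda_i)$, where
\[
\psi(\lambda)=\begin{cases}\lambda-\lambda/(1+\beta^2\lambda)^2,&\beta^2\lambda\le1,\\ \lambda-1/(4\beta^2),&\beta^2\lambda>1.\end{cases}
\]
Gaussian targets with $\beta^2\|\Sigma\|_{\mathrm{op}}\le1$ attain equality.
\item[(c)] Every log-concave target satisfies $\E W_1(u)\le2\,u^\top\Sigma u$.
\item[(d)] Every mixture $\sum_iw_i\,\mathcal N(a_i,\sigma^2I)$ with $\sigma\ge0$ and all $w_i\ge w>0$ satisfies $\E W_1\le576\log(e/w)\tr\Sigma$.
\end{enumerate}
\emph{(uncertainty $\Rightarrow$ acceleration, with the best constant)}
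\end{quote}

None of the constants depends on the dimension, the spread or the positions of the modes. In particular, $\tr\Sigma\le\E W_1\le2\tr\Sigma$ for all log-concave targets. Rao et al.\ show that the full-path $\accel$ of a Gaussian tends to $1$ as its variance tends to $0$. The energy does not have this terminal singularity.

\subsection{Does More Spread Always Mean More Acceleration?}

The ratio $\accel$ is not globally monotone in the spread \citep{rao}. Along a scale family, this is caused by the denominator alone.

\begin{quote}
\textbf{Theorem 3. (Pathwise monotonicity)}
\emph{Let $\Sigma\ne0$, and run the targets $a^\star+\sigma\xi$ from the same noise $x_0$. For almost every $x_0$ and every $\tau\in(0,1)$, both $V_\tau$ and $W_\tau$ are strictly increasing in $\sigma\in(0,\infty)$.\\ (more spread $\Rightarrow$ more acceleration, run by run)}
\end{quote}

\section{Acceleration as a Single-Run Certificate}

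The previous section concerns the exact flow. A deployed monitor sees one noise draw, a few solver steps and an imperfect field. We now treat that setting, for the original read $V_\tau$.

\subsection{How Often Can One Run Miss the Uncertainty?}

A \emph{run} is any path $x(s)=x_0+\int_0^s\hat v(r)\,dr$, where $\hat v$ is a random function of bounded variation on $[0,\tau]$. It may depend on $x_0$ in any way. Let $V_\tau$ be the total variation of $\hat v$, and let
\[
\Delta=\|\hat v(0)-v(x_0,0)\|+\|\hat v(\tau)-v(x(\tau),\tau)\|
\]
be the field error at the two ends of the prefix. Euler's method on a grid $0=s_0<\dots<s_k=\tau$ is the run with a right-continuous step function $\hat v$. It has $V_\tau=\sum_{j=1}^k\|v_j-v_{j-1}\|$, the numerator of the deployed score. If it uses the exact field, then $\Delta=0$.

For $b>0$, we measure the uncertainty within radius $1/b$ of the mean by
\[
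U(b)=b\,\bigl\|\E\bigl[\xi\xi^\top\one\{b\|\xi\|\le1\}\bigr]\bigr\|_F .
\]

\begin{quote}
\textbf{Theorem 4. (Quiet runs are rare)}
\emph{For every target, every run, every $\tau\in(0,1)$ with $U(\beta)>0$ and every $\varepsilon>0$,}
\begin{equation}\label{eq:small}
\boxed{\;\Prob\bigl(V_\tau+\Delta<\varepsilon\bigr)\le\frac{12\,\varepsilon}{U(\beta)}.\;}
\end{equation}
\emph{Moreover, for the exact trajectory and any $\tau,\delta\in(0,1)$, with probability at least $1-\delta$ over $x_0$ the law of the action satisfies}
\begin{equation}\label{eq:cert}
\Prob_{x_1}\bigl(\|x_1-a^\star\|\ge r\bigr)\le\frac{24\sqrt D\;V_\tau}{\delta\,r}\qquad\text{for all }r\ge1/\beta .
\end{equation}
\emph{(quiet run $\Rightarrow$ concentrated target, with confidence $1-\delta$)}
\end{quote}

The mean speed of a run is at most $\|\hat v(0)\|+V_\tau$. When $\Delta=0$ we therefore obtain, with probability at least $1-\delta$,
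\[
\accel_\tau\ge\frac{\theta}{\|x_0-a^\star\|+\theta},\qquad\theta=\frac{\delta\,U(\beta)}{12}.
\]
The proof does not track the law of the solver. A quiet run forces $x_0$ to lie near an almost critical point of a convex log-likelihood ratio, and we bound the Gaussian measure of all such $x_0$ at once. For this reason no regularity of the learned field is needed.

\subsection{Can Single Runs Rank Targets of Different Shapes?}

\begin{quote}
\textbf{Theorem 5. (Two-sided single-run bound)}
\emph{Suppose $\beta\|\xi\|\le1$ almost surely. For the exact trajectory, and for Euler's method with the exact field on any grid, $\E V_\tau\le200\,\beta(1+\beta)\|\Sigma\|_F$. Consequently, with probability at least $1-2\delta$,}
\[
\frac{\delta}{12}\,\beta\|\Sigma\|_F\le V_\tau\le\frac{200(1+\beta)}{\delta}\,\beta\|\Sigma\|_F .
\]
\emph{If two such targets satisfy $\|\Sigma_a\|_F\ge K\|\Sigma_b\|_F>0$, then $\Prob(V_\tau^a\le V_\tau^b)\le98\sqrt{(1+\beta)/K}$ under any coupling of their noise draws.\\ (one run reads $\|\Sigma\|_F$ up to constants)}
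\end{quote}

In contrast to \eqref{eq:old2}, the range of validity is explicit, the statement concerns one discrete run, and the two targets need not be related.

\subsection{What Does a Quiet State Reveal?}

Inequality \eqref{eq:old1} bounds the field deviation by the covariance. The next result goes the other way and needs no truncation.

\begin{quote}
\textbf{Theorem 6. (Converse at quiet states)}
\emph{Let $Q_\varepsilon$ be the event $(1-\tau)\|(v-\vaff)(x_\tau,\tau)\|<\varepsilon$. Every target satisfies}
\begin{equation}\label{eq:quiet}
\bigl\|\E\bigl[\Cov(x_1\mid x_\tau)\,\one_{Q_\varepsilon}\bigr]\bigr\|_F\le\varepsilon/\beta .
\end{equation}
\emph{If the target is log-concave and $\Sigma\neq0$, then the exact trajectory satisfies}
\[
\Prob(V_\tau<\varepsilon)\le\Prob(Q_\varepsilon)\le c\,(\varepsilon/\Gamma)^{1/3},\qquad\Gamma^2=\beta^2\tr\bigl[\Sigma^2(I+\beta^2\Sigma)^{-1}\bigr],
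\]
\emph{with a universal constant $c$.\\ (near the affine contraction $\Rightarrow$ little residual uncertainty)}
\end{quote}

Here $\Gamma^2$ is the left side of \eqref{eq:old1} for the Gaussian target with covariance $\Sigma$, so the scale $\Gamma$ is optimal at every spread.

\section{Case Studies}

The following examples use the formulas of Appendix~\ref{app:law}.

\subsection{How Sharp Are the Single-Run Bounds?}

Let $\xi\sim\mathcal N(0,\sigma^2uu^\top)$ with $\|u\|=1$. The exact trajectory has
\[
V_\tau=|u\cdot x_0|\int_0^\beta\frac{(1+b)\sigma^2}{(1+\sigma^2b^2)^{3/2}}\,db .
\]
As $\sigma,\tau\to0$, both the integral and $U(\beta)$ are asymptotic to $\beta\sigma^2$. Hence the linear rate in \eqref{eq:small} is optimal, and $12$ cannot be replaced by a constant below $\sqrt{2/\pi}$.

For $\xi\sim\mathcal N(0,\sigma^2I)$, the deviation that defines $Q_\varepsilon$ concentrates at $\Gamma$ as $D\to\infty$, while $\beta\|\Cov(x_1\mid x_\tau)\|_F=\Gamma/\sqrt{1+\beta^2\sigma^2}$. Taking $\varepsilon$ just above $\Gamma$ and $\sigma$ small shows that the constant $1$ in \eqref{eq:quiet} is optimal.

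\subsection{Why Is the Covariance Truncated?}

Let $D=1$ and let $\xi$ be uniform on $\{-L,0,L\}$. For each $s\in[0,1)$, the posterior mean tends to $0$ locally uniformly in $x$ as $L\to\infty$. On a fixed Euler grid we get $V_\tau\to0$ for every $x_0$, although $\Sigma\to\infty$. So \eqref{eq:small} is false with the full covariance, and Theorem~2(a) has no analogue on a fixed grid.

\subsection{What Does a Rare Mode Cost?}

Let $x_1\in\{0,1\}$ with $\Prob(x_1=1)=w\le1/4$. Put $\lambda=\log\frac{1-w}{w}$ and $t=s^2/(1-s)^2$. Given $x_1=1$, the posterior log-odds at time $s$ have law $\mathcal N(t/2-\lambda,\,t)$. For $t\in[2\lambda,2\lambda+\sqrt\lambda]$ they lie in $[-1,1]$ with probability at least a constant times $\lambda^{-1/2}$. On that event the posterior variance is at least $e/(1+e)^2$. By \eqref{eq:cube} below, $\E W_1$ is at least a constant times $w\lambda$, while $\Sigma\le w$. The logarithm in Theorem~2(d) is therefore necessary.

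\section{Related Work}

\paragraph{Uncertainty in Flow Matching.}
The setting, the field $\vaff$ and the score $\accel$ come from \citet{rao}. Posterior covariances can also be obtained from the derivative of the denoiser \citep{rissanen,lv}. \citet{zhao} show that $\accel$ depends on the parametrization of the path. They also show that one trajectory cannot separate Gaussian targets of total variance $6$ and $9$ with worst-case error below $1-1/\sqrt2$. Theorem~5 complements this: the ranking error vanishes as the ratio of covariance norms grows, uniformly in dimension and shape.

\paragraph{Acceleration of Generative Flows.}
That acceleration is the divergence of a conditional covariance is the momentum balance of \citet{tsimpos}. The closest lower bound is the virial inequality of \citet{liu26}, which in our notation reads
\[
\E\tr\Cov(x_1\mid x_s)\le(1-s)^2(\E\|x_s\|^2)^{1/2}(\E\|v'(s)\|^2)^{1/2}.
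\]
It controls the residual covariance rather than $\Sigma$, contains a factor that grows like $\sqrt D$, and concerns means only. \citet{gao} determine the worst-case root mean square acceleration at a fixed noise level, which has order $D^{5/4}$. That bound is uniform over targets and does not compare acceleration with uncertainty.

\paragraph{Heat Flow and Anti-Concentration.}
After a change of variables, the two derivative formulas in Proposition~A.2 are those of the dynamic $\Gamma$-calculus of \citet{klartag}. They are closely related to the covariance evolution of \citet{eldan} and the derivatives of the estimation error in \citet{guo}. We rederive them under our assumptions and combine them into \eqref{eq:law}. Dimension-free small-ball bounds are known for polynomials \citep{carbery} and for values of convex functions \citep{paouris}. Proposition~B.2 concerns the gradient of a convex function at a nearby point chosen adversarially. Its proof uses the envelope of \citet{moreau}.

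\section{Conclusions}

The link between denoising acceleration and uncertainty is an exact identity that holds at every spread, and Gaussian targets are its extremal case. A single discrete run already detects uncertainty with a dimension-free probability guarantee.

\paragraph{Limitations and Future Work.}
Only \eqref{eq:small} allows a learned field, and Theorems~1--3 and~6 concern exact continuous dynamics. We do not claim that the constants $2$, $12$, $200$ and $576$, or the factor $\sqrt D$ in \eqref{eq:cert}, are optimal. The results describe the spread of the action distribution and do not detect a confidently wrong policy. We ran no experiments, so it remains open whether the weight $s(1-s)^3$ improves failure detection in practice.

\appendix

\section{A Complete Proof of the Acceleration Law}\label{app:law}

\subsection{Setup}

Put $b=s/(1-s)$ and $z=(x-sa^\star)/(1-s)$. The interpolant becomes $z=b\xi+Z$ with $Z$ standard normal. Its density is $p=f\gamma$, where $\gamma$ is the standard normal density and
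\[
f(z,b)=\E_\xi\exp\bigl(b\,\xi\cdot z-b^2\|\xi\|^2/2\bigr).
\]
Write $\langle\cdot\rangle=\langle\cdot\rangle_{z,b}$ for the posterior expectation over $\xi$. Let $m=\langle\xi\rangle$ and $C=\langle\xi\xi^\top\rangle-mm^\top$. Gradients are now taken in $z$. Differentiating under the expectation gives
\begin{equation}\label{eq:tweedie}
\nabla\log f=bm,\qquad\nabla m=bC,\qquad\nabla\log p=-\langle z-b\xi\rangle,\qquad-\nabla^2\log p=I-b^2C .
\end{equation}
We also have $v=a^\star+(1+b)m-z$ and $m=(1-s)(v-\vaff)$. With a dot for $d/db$ along the trajectory, the ODE becomes $\dot z=m$ with $z(0)=x_0$, so $\dot v=(1+b)\dot m$. Since $db=ds/(1-s)^2$,
\begin{equation}\label{eq:reads}
V_\tau=\int_0^\beta(1+b)\|\dot m\|\,db,\qquad W_\tau(u)=4\int_0^\beta b\,(u\cdot\dot m)^2\,db .
\end{equation}

\paragraph{The flow is well defined.}
The exponential in $f$ equals $e^{\|z\|^2/2-\|z-b\xi\|^2/2}$. It stays bounded for bounded $z$, even after multiplication by a power of $b\|\xi\|$. Hence $f$, $m$ and $C$ are smooth for $b>0$ and continuous up to $b=0$. Likewise
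\begin{equation}\label{eq:dbm}
\partial_bm=\Cov_{z,b}\bigl(\xi,\ \xi\cdot z-b\|\xi\|^2\bigr)
\end{equation}
is locally bounded up to $b=0$. So the ODE has unique local solutions.

The posterior reweights the prior by a decreasing function of $\|z-b\xi\|$. Thus $\|z-bm\|^2\le\langle\|z-b\xi\|^2\rangle\le\|z\|^2+b^2\tr\Sigma$, and solutions exist for all $b$. Finally, $\partial_bp+\dv(pm)=0$, so Liouville's formula shows that $z(b)$ has density $p(\cdot,b)$.

\paragraph{Integrability.}
For $b>0$, the vector $\nabla\log p$ and all $z$-derivatives of $m$ of positive order are posterior cumulants of $Z=z-b\xi$, up to signs and powers of $b$. By conditional Jensen they have moments of all orders under $p$, locally uniformly in $b>0$. Also $\E\|m\|^2\le\tr\Sigma$. These bounds justify the integrations by parts and the differentiations under the expectation below.

\subsection{The Energy Identity}

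Fix $u$ and let $\phi=u\cdot m$. Let $\cL h=p^{-1}\dv(p\nabla h)$, and let $\mathcal D=\partial_b+m\cdot\nabla$ be the derivative along the flow.

\begin{quote}
\textbf{Proposition A.1 (Acceleration is a weighted Laplacian).}
\emph{For $b>0$,}
\[
b\,\mathcal D\phi=-\cL\phi,\qquad b\,\mathcal D\nabla\phi=-\nabla\cL\phi-b^2C\nabla\phi .
\]
\end{quote}
\emph{Proof.} Differentiating $p\phi=\E_\xi[(u\cdot\xi)\gamma(z-b\xi)]$ gives $\partial_b(p\phi)=-\dv\bigl(p\,(Cu+\phi m)\bigr)$. Subtract $\phi\,\partial_bp=-\phi\dv(pm)$ to get $p\,\mathcal D\phi=-\dv(p\,Cu)$. Since $\nabla\phi=bCu$, this is the first formula. The second follows from $\mathcal D\nabla\phi=\nabla\mathcal D\phi-bC\nabla\phi$. \done

\medskip
With expectations under $p(\cdot,b)$, define the following functions of $b$:
\[
I_0=\E\phi^2,\quad I_1=\E\|\nabla\phi\|^2,\quad I_2=\E\|\nabla^2\phi\|_F^2,\quad I_3=\E[\nabla\phi^\top b^2C\,\nabla\phi],\quad I_{\cL}=\E(\cL\phi)^2 .
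\]

\begin{quote}
\textbf{Proposition A.2 (Three balances).}
\emph{For $b>0$,}
\[
bI_0'=2I_1,\qquad bI_1'=2I_{\cL}-2I_3,\qquad I_{\cL}=I_2+I_1-I_3 .
\]
\emph{Also $I_0(0+)=0$ and $I_0(\infty)=u^\top\Sigma u$.}
\end{quote}
\emph{Proof.} Since $z(b)$ has density $p$, we have $\frac{d}{db}\E h=\E\,\mathcal Dh$. Integration by parts gives $\E[h_1\cL h_2]=-\E[\nabla h_1\cdot\nabla h_2]$. Apply these rules to $h=\phi^2$ and $h=\|\nabla\phi\|^2$ and use Proposition~A.1. This gives the first two balances.

The third is Bochner's formula. By \eqref{eq:tweedie}, $\nabla\cL\phi=\cL\nabla\phi-(I-b^2C)\nabla\phi$, so
\[
I_{\cL}=-\E[\nabla\phi\cdot\nabla\cL\phi]=I_2+I_1-I_3 .
\]

For the limits, total variance gives $u^\top\Sigma u-I_0=\int u^\top Cu\,f\gamma\,dz$. As $b\to0$, Fatou's lemma shows that the lower limit of this integral is at least $u^\top\Sigma u$. Hence $I_0\to0$. Estimating $u\cdot\xi$ by $u\cdot z/b$ shows that the integral is at most $\|u\|^2/b^2$, which gives the limit at infinity. \done

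\paragraph{Proof of Theorem 1.}
By \eqref{eq:reads} and Proposition~A.1, $\E W_\tau(u)=4\int_0^\beta I_{\cL}\,db/b$. Eliminating $I_3$ from the balances gives
\begin{equation}\label{eq:total}
4I_{\cL}=bI_1'+2I_1+2I_2=b\,(I_0+I_1)'+2I_2 .
\end{equation}
The first balance also gives
\begin{equation}\label{eq:I1}
2\int_0^\infty I_1\,\frac{db}{b}=u^\top\Sigma u<\infty .
\end{equation}
So $I_1\to0$ along some sequence $b\to0$ and along some sequence $b\to\infty$. Integrate \eqref{eq:total} against $db/b$ and send the lower endpoint to $0$ along the first sequence. Monotone convergence yields
\begin{equation}\label{eq:prefixz}
\E W_\tau(u)=I_0(\beta)+I_1(\beta)+2\int_0^\beta I_2\,\frac{db}{b}.
\end{equation}
In the original coordinates, $db/b=ds/(s(1-s))$ and
\[
\phi=(1-s)\,u\cdot(v-\vaff),\quad\nabla\phi=(1-s)^2\bigl(J+\tfrac I{1-s}\bigr)u,\quad\nabla^2\phi=(1-s)^3\nabla_x^2(u\cdot v).
\]
This proves \eqref{eq:prefix}. Sending $\beta\to\infty$ along the second sequence proves \eqref{eq:law}. \done

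\medskip
Integrating the second balance in the same way gives another expression for the energy. With $t=b^2$, this expression and \eqref{eq:I1} read
\begin{equation}\label{eq:cube}
\E W_1(u)=2\int_0^\infty t\,\E[u^\top C^3u]\,dt,\qquad u^\top\Sigma u=\int_0^\infty\E[u^\top C^2u]\,dt .
\end{equation}

\subsection{Global Faithfulness}

\paragraph{Proof of Theorem 2(a).}
The inequality follows from \eqref{eq:law}. If $\E W_1=\tr\Sigma$, then $\nabla^2m\equiv0$ for almost every $b$, because $p>0$ and $m$ is smooth. For such a $b$, $\log p$ is quadratic by \eqref{eq:tweedie}, so $b\xi+Z$ is Gaussian. Dividing characteristic functions shows that $\xi$ is Gaussian. Conversely, a Gaussian target has an affine $m$, so $R_1=0$. \done

\paragraph{Proof of Theorem 2(b).}
Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$, and put $y=\E[u^\top Cu]$ at $b=\beta$. Comparison with the best linear estimator gives $0\le y\le\lambda/(1+\beta^2\lambda)$. We have $I_0=\lambda-y$ and $I_1=\beta^2\E\|Cu\|^2\ge\beta^2y^2$. So \eqref{eq:prefixz} gives
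\[
\E W_\tau(u)\ge\lambda-y+\beta^2y^2 .
\]
On the allowed interval, the right side is least at the right endpoint if $\beta^2\lambda\le1$, and at $y=1/(2\beta^2)$ otherwise. The minimum is $\psi(\lambda)$. Now sum over an eigenbasis. In the first case, every step is an equality for a Gaussian. \done

\paragraph{Proof of Theorem 2(c).}
Convolution preserves log-concavity \citep{prekopa}, so $p$ is log-concave. By \eqref{eq:tweedie}, $tC\preceq I$. Hence $tC^3\preceq C^2$, and the claim follows from \eqref{eq:cube}. \done

\paragraph{Proof of Theorem 2(d).}
First let $\sigma=0$. Let $\pi_i$ be the posterior weights, $d_{ij}=\|a_i-a_j\|$ and $\Lambda=8\log(1/w)$. Then
\[
\tr C=\tfrac12\sum_{i,j}\pi_i\pi_jd_{ij}^2,\qquad\tr\Sigma=\tfrac12\sum_{i,j}w_iw_jd_{ij}^2 .
\]
Call a pair \emph{far} if $td_{ij}^2>\Lambda$. If $t\tr C\le\Lambda$, then $t\tr C^3\le\Lambda\tr C^2$. Otherwise, the pairs that are not far contribute at most half of $t\tr C$, so $\tr C\le\sum_{\mathrm{far}}\pi_i\pi_jd_{ij}^2$. Jensen's inequality then gives $\tr C^3\le(\tr C)^3\le\sum_{\mathrm{far}}\pi_i\pi_jd_{ij}^6$. In both cases,
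\[
t\tr C^3\le\Lambda\tr C^2+t\sum_{\mathrm{far}}\pi_i\pi_jd_{ij}^6 .
\]
For $i\ne j$ we have $\pi_i+\pi_j\le1$, and a Gaussian integral gives
\[
\E[\pi_i\pi_j]\le\tfrac12\E\sqrt{\pi_i\pi_j}=\tfrac12\sqrt{w_iw_j}\,e^{-td_{ij}^2/8}\le\frac{w_iw_j}{2w}\,e^{-td_{ij}^2/8}.
\]
Also $\int_{\Lambda/d^2}^\infty td^6e^{-td^2/8}dt=d^2(8\Lambda+64)w$. By \eqref{eq:cube},
\[
\E W_1\le2(9\Lambda+64)\tr\Sigma\le144\log(e/w)\tr\Sigma .
\]

Now let $\sigma>0$, and let $\tilde\Sigma$ be the covariance of the centers. Conditioning on the component gives
\[
C=\frac{\sigma^2}{1+t\sigma^2}\,I+\frac{\tilde C}{(1+t\sigma^2)^2},
\]
where $\tilde C$ is distributed as the posterior covariance of the centers at time $\tilde t=t/(1+t\sigma^2)$. Apply $(x+y)^3\le4(x^3+y^3)$ to the eigenvalues, and note that $t(1+t\sigma^2)^{-6}dt\le\tilde t\,d\tilde t$. Then \eqref{eq:cube} and the case $\sigma=0$ give
\[
\E W_1\le4D\sigma^2+576\log(e/w)\tr\tilde\Sigma\le576\log(e/w)\tr\Sigma,
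\]
since $\tr\Sigma=D\sigma^2+\tr\tilde\Sigma$. \done

\subsection{Pathwise Monotonicity}

\paragraph{Proof of Theorem 3.}
The posterior mean for $\sigma\xi$ is $\sigma m(z,\sigma b)$, so its trajectory is $b\mapsto z(\sigma b)$. By \eqref{eq:reads}, its two reads are
\[
V_\tau=\int_0^{\sigma\beta}(\sigma+r)\|\dot m(r)\|\,dr,\qquad W_\tau=4\sigma^2\int_0^{\sigma\beta}r\,\|\dot m(r)\|^2\,dr,
\]
where $\dot m$ is computed for $\sigma=1$. Both are finite. Both increase strictly unless $\dot m$ vanishes on an initial interval. Since $\Sigma\ne0$, we have $U(1/n)>0$ for large $n$. Inequality \eqref{eq:small}, proved independently below, then shows that $\dot m$ vanishes on $(0,1/n)$ with probability zero. \done

\section{A Complete Proof of the Single-Run Guarantees}

\subsection{A Small-Ball Inequality}

\begin{quote}
\textbf{Proposition B.1 (Lipschitz minorant).}
\emph{Let $G:\R^D\to\R$ be smooth and convex, and suppose $\Omega=\{\|\nabla G\|<\kappa\}$ is nonempty. There is a convex $\kappa$-Lipschitz function $g\le G$ with $g=G$ on $\Omega$ such that}
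\[
\int_\Omega\omega\,\tr(A\nabla^2G)\,dx\le-\int\nabla g\cdot A\nabla\omega\,dx
\]
\emph{for every $A\succeq0$ and every locally Lipschitz $\omega\ge0$ with $\omega,\nabla\omega\in L^1$.}
\end{quote}
\emph{Proof.} Let $g$ be the supremum of the tangent planes of $G$ at points of $\Omega$. It is convex and $\kappa$-Lipschitz, lies below $G$, and equals $G$ on $\Omega$. The distribution $\tr(A\nabla^2g)$ is a nonnegative measure. On the open set $\Omega$ it equals $\tr(A\nabla^2G)\,dx$. Integration by parts gives the inequality for compactly supported $\omega$. The general case follows by a cutoff, because $\nabla g$ is bounded. \done

\begin{quote}
\textbf{Proposition B.2 (Almost critical points are rare).}
\emph{Let $\zeta$ be any random vector in $\R^D$. Put}
\[
F(z)=\log\E e^{\zeta\cdot z-\|\zeta\|^2/2},\qquad S=\E\bigl[\zeta\zeta^\top\one\{\|\zeta\|\le1\}\bigr],
\]
\emph{and assume $S\neq0$. For standard normal $Z$ and $\eta>0$,}
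\[
\Prob\bigl(\exists z:\ \|z-Z\|<\eta,\ \|\nabla F(z)\|<\eta\bigr)\le12\,\eta/\|S\|_F .
\]
\end{quote}
\emph{Proof.} Since $\|S\|_F\le\tr S\le1$, we may assume $\eta\le1/12$. Put $\kappa=\sqrt2\,\eta$.

\smallskip\noindent\emph{Step 1: removing the choice of $z$.}
The function $F$ is smooth and convex. Let
\[
G(x)=\min_y\bigl\{F(y)+\|x-y\|^2/2\bigr\}
\]
be its Moreau envelope, with minimizer $y=y(x)$. Write $d=\nabla F(y)$ and $H=\nabla^2F(y)$. The optimality condition is $x=y+\nabla F(y)$. By the inverse function theorem $G$ is smooth, and
\[
\nabla G(x)=d=x-y,\qquad\nabla^2G(x)=I-(I+H)^{-1}\succeq0,\qquad F(y)\le G(x)\le F(x).
\]
Suppose that $d_1=\nabla F(z)$ and $d_2=x-z$ both have norm less than $\eta$. Monotonicity of $\nabla F$ gives $(d-d_1)\cdot(y-z)\ge0$, that is, $(d-d_1)\cdot(d-d_2)\le0$. So $d$ lies in the ball with diameter $[d_1,d_2]$, and
\[
\|d\|\le\tfrac12\bigl(\|d_1+d_2\|+\|d_1-d_2\|\bigr)\le\bigl(\|d_1\|^2+\|d_2\|^2\bigr)^{1/2}<\kappa .
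\]
It therefore suffices to bound $\Prob(Z\in\Omega)$ for $\Omega=\{\|\nabla G\|<\kappa\}$. We may assume that $\Omega$ is nonempty. Take $g$ from Proposition~B.1.

\smallskip\noindent\emph{Step 2: $G$ is curved on $\Omega$.}
Fix $x\in\Omega$. The matrix $H+dd^\top$ is the second moment of $\zeta$ under the law tilted at $y$. Hence
\[
H+dd^\top\succeq B:=e^{-F(y)}\,\E\bigl[\zeta\zeta^\top\one\{\|\zeta\|\le1\}\,e^{\zeta\cdot y-\|\zeta\|^2/2}\bigr],\qquad0\preceq B\preceq I .
\]
The Sherman--Morrison formula gives $(I+H+dd^\top)^{-1}=(I+H)^{-1}-hh^\top$ for a vector $h$ with $\|h\|\le\|d\|<\kappa$. Since inversion reverses the matrix order,
\[
\nabla^2G(x)+hh^\top\succeq I-(I+B)^{-1}\succeq B/2 .
\]
Let $A=S/\|S\|_F$, so $\|A\|_{\mathrm{op}}\le\|A\|_F=1$. Weight the law of $\zeta$ by $\zeta^\top A\zeta\,\one\{\|\zeta\|\le1\}$. The resulting measure has mass $\|S\|_F$ and a barycenter $a$ with $\|a\|\le1$, which does not depend on $x$. Jensen's inequality gives
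\[
\tr(AB)\ge\|S\|_F\,e^{a\cdot y-1/2-F(y)} .
\]
We have $\|x-y\|<\kappa$ and $F(y)\le G(x)=g(x)$. Therefore
\begin{equation}\label{eq:curved}
\tr\bigl(A\nabla^2G(x)\bigr)+\kappa^2\ge\tfrac12\|S\|_F\,e^{a\cdot x-1/2-\kappa-g(x)}\qquad(x\in\Omega).
\end{equation}

\smallskip\noindent\emph{Step 3: the total curvature is small.}
Choose the weight $\omega(x)=e^{g(x)}\gamma(x+a)$. It satisfies $\omega(x)\ge e^{g(x)-a\cdot x-1/2}\gamma(x)$, and almost everywhere
\[
-\nabla g\cdot A\nabla\omega=\omega\,\bigl(\nabla g\cdot A(x+a)-\nabla g\cdot A\nabla g\bigr)\le\kappa\,\omega\,\|A(x+a)\| .
\]
Multiply \eqref{eq:curved} by $\omega$, integrate over $\Omega$, and apply Proposition~B.1. Using $g(Z-a)\le g(Z)+\kappa$, we get
\[
\tfrac12e^{-1-\kappa}\|S\|_F\,\Prob(Z\in\Omega)\le e^{\kappa}\,\E\bigl[e^{g(Z)}\bigl(\kappa\|AZ\|+\kappa^2\bigr)\bigr].
\]
Now $\E e^{g(Z)}\le\E e^{F(Z)}=1$, so $\E g(Z)\le0$. Gaussian concentration states that $\E e^{\lambda(g(Z)-\E g(Z))}\le e^{\lambda^2\kappa^2/2}$ for every $\kappa$-Lipschitz $g$ \citep[Theorem~5.5]{blm}. Thus $\E e^{2g(Z)}\le e^{2\kappa^2}$. Since $\E\|AZ\|^2=1$, Cauchy--Schwarz gives
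\[
\|S\|_F\,\Prob(Z\in\Omega)\le2\sqrt2\,e^{1+2\kappa}\bigl(e^{\kappa^2}+\kappa\bigr)\,\eta .
\]
For $\kappa\le\sqrt2/12$, the coefficient of $\eta$ is less than $11.1$. \done

\subsection{Quiet Runs Are Rare}

\paragraph{Proof of Theorem 4.}
Suppose $V_\tau+\Delta<\varepsilon$, and let $v_0=v(x_0,0)=a^\star-x_0$. Every $\hat v(s)$ with $s\le\tau$ lies within $V_\tau+\Delta$ of $v_0$, and so does $v(x(\tau),\tau)$. Put $z=(x(\tau)-\tau a^\star)/(1-\tau)$. Then
\[
z-x_0=\frac1{1-\tau}\int_0^\tau(\hat v-v_0)\,ds,\qquad
m(z,\beta)=\int_0^\tau(\hat v-v_0)\,ds+(1-\tau)\bigl(v(x(\tau),\tau)-v_0\bigr).
\]
Hence $\|z-x_0\|<\beta\varepsilon$ and $\|m(z,\beta)\|<\varepsilon$. Apply Proposition~B.2 with $\zeta=\beta\xi$ and $\eta=\beta\varepsilon$. Here $\nabla F=\beta m(\cdot,\beta)$ and $\|S\|_F=\beta U(\beta)$, which proves \eqref{eq:small}.

For \eqref{eq:cert}, let $U^*=\sup_{0<b\le\beta}U(b)\le\E\|\xi\|$. Since $V_\tau$ is nondecreasing in $\tau$, \eqref{eq:small} gives $U^*\le12V_\tau/\delta$ with probability at least $1-\delta$. For $y\ge1/\beta$, comparing the trace with the Frobenius norm gives $\E[\|\xi\|^2\one\{\|\xi\|\le y\}]\le\sqrt D\,y\,U^*$. So for $r\ge1/\beta$,
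\[
\Prob(\|\xi\|\ge r)\le\E\min\Bigl\{\frac{\|\xi\|^2}{r^2},1\Bigr\}=\int_r^\infty\frac{2}{y^3}\,\E\bigl[\|\xi\|^2\one\{\|\xi\|\le y\}\bigr]dy\le\frac{2\sqrt D\,U^*}{r}.
\]
This proves \eqref{eq:cert}. \done

\subsection{The Matching Upper Bound}

\paragraph{Proof of Theorem 5.}
In the coordinates of Appendix~\ref{app:law}, an Euler step reads
\[
z_{j+1}=z_j+(b_{j+1}-b_j)m_j,\qquad v_{j+1}-v_j=(1+b_{j+1})(m_{j+1}-m_j),
\]
where $m_j=m(z_j,b_j)$. Interpolate $z$ linearly in $b$. For both the Euler and the exact path, $V_\tau\le(1+\beta)\ell$, where $\ell$ is the length of the curve $b\mapsto m(z(b),b)$ on $[0,\beta]$. Replacing $(\xi,b)$ by $(\beta\xi,b/\beta)$ multiplies $\ell$ by $\beta$ and $\Sigma$ by $\beta^2$. So it suffices to prove $\E\ell\le200\|\Sigma\|_F$ when $\beta=1$ and $\|\xi\|\le1$. In this case $\|m\|\le1$ and $C\preceq I$, and Jensen's inequality gives $f\ge e^{-1/2}$.

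\smallskip\noindent\emph{Step 1: a frozen state.}
Let $\ell_0=\int_0^1\|\partial_bm(x_0,b)\|\,db$. Let $\rho=\xi\cdot\xi'$ for an independent copy $\xi'$. Then $|\rho|\le1$, $\E\rho=0$ and $\E\rho^2=\|\Sigma\|_F^2$. Gaussian integration over $x_0$ gives
\[
\E(\partial_bf)^2=\E\bigl[(\rho+b^2\rho^2)e^{b^2\rho}\bigr],\qquad
\E\|\partial_b(fm)\|^2=\E\bigl[\rho\,(\rho+b^2\rho^2)e^{b^2\rho}\bigr].
\]
Both are at most $2e\|\Sigma\|_F^2$. For the first, subtract $\E\rho=0$ and use $\rho(e^{b^2\rho}-1)\le e\rho^2$. Since $\partial_bm=(\partial_b(fm)-m\,\partial_bf)/f$, Minkowski's inequality gives
\[
(\E\ell_0^2)^{1/2}\le2\sqrt2\,e\,\|\Sigma\|_F .
\]

\smallskip\noindent\emph{Step 2: the state moves little.}
Let $M(b)=\max_{r\le b}\|m(z(r),r)\|$. Both paths satisfy $\|\dot z(b)\|\le M(b)\le1$. The map $m$ is $1$-Lipschitz in $z$ and $m(x_0,0)=0$, so $M(b)\le\ell_0+\int_0^bM(r)\,dr$. By Gr\"onwall's inequality, $\|\dot z\|$ and $\|z-x_0\|$ are both at most $\min\{1,e\ell_0\}$.

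\smallskip\noindent\emph{Step 3: comparing lengths.}
Let $q=\xi\cdot x_0-b\|\xi\|^2$ and $N_b=\langle q^2\rangle_{x_0,b}^{1/2}$. By \eqref{eq:dbm},
\[
\frac{d}{db}m(z(b),b)=\Cov_{z,b}(\xi,q)+C\,(z-x_0)+bC\dot z .
\]
The derivative of $\Cov_{z,b}(\xi,q)$ in $z$ along a unit vector $n$ is
\[
b\,\bigl\langle(\xi-m)\,(q-\langle q\rangle)\;n\cdot(\xi-m)\bigr\rangle_{z,b}.
\]
Its norm is at most $2\langle q^2\rangle_{z,b}^{1/2}$, because $\|\xi-m\|\le2$ and $n^\top Cn\le1$. For $\|z-x_0\|\le1$, the posterior at $z$ is at most $e^2$ times the posterior at $x_0$, so this norm is at most $2eN_b$. As $\Cov_{x_0,b}(\xi,q)=\partial_bm(x_0,b)$, Step~2 gives
\[
\ell\le\ell_0\Bigl(1+2e+2e^2\int_0^1N_b\,db\Bigr).
\]
Finally, $\E N_b^2\le e^{1/2}\,\E[f\langle q^2\rangle]=e^{1/2}\,\E\|\xi\|^2\le e^{1/2}$. By Cauchy--Schwarz,
\[
\E\ell\le2\sqrt2\,e\,\bigl(1+2e+2e^{9/4}\bigr)\|\Sigma\|_F\le200\,\|\Sigma\|_F .
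\]

Under the hypothesis of the theorem, $U(\beta)=\beta\|\Sigma\|_F$. The two-sided bound follows from \eqref{eq:small} and Markov's inequality. The same two bounds give, for every $\varepsilon>0$,
\[
\Prob(V_\tau^a\le V_\tau^b)\le\frac{12\,\varepsilon}{\beta\|\Sigma_a\|_F}+\frac{200\,\beta(1+\beta)\|\Sigma_b\|_F}{\varepsilon}.
\]
Optimizing over $\varepsilon$ proves the ranking bound, since $2\sqrt{2400}<98$. \done

\subsection{The Converse at Quiet States}

\paragraph{Proof of Theorem 6.}
Work at $b=\beta$, so that $Q_\varepsilon=\{\|m\|<\varepsilon\}$. We may assume that this set is nonempty. Apply Proposition~B.1 with $G=\beta^{-1}\log f$, $\kappa=\varepsilon$ and $\omega=p$. By \eqref{eq:tweedie} and conditional Jensen, every $A\succeq0$ satisfies
\begin{equation}\label{eq:testA}
\beta\,\E\bigl[\tr(AC)\one_{Q_\varepsilon}\bigr]\le\varepsilon\,\E\|A\nabla\log p\|\le\varepsilon\,\E\|AZ\|\le\varepsilon\|A\|_F .
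\end{equation}
The choice $A=\E[C\one_{Q_\varepsilon}]$ proves \eqref{eq:quiet}.

By \eqref{eq:reads}, $V_\tau\ge\|m(z(\beta),\beta)\|$. Since $z(\beta)$ has density $p$, we get $\Prob(V_\tau<\varepsilon)\le\Prob(Q_\varepsilon)$.

For the last bound we may assume $\varepsilon\le\Gamma$. Take $A=\Sigma(I+\beta^2\Sigma)^{-1}$ and $Y=\xi^\top A\xi$. Then $\E Y=\Gamma^2/\beta^2$, $\|A\|_F\le\Gamma/\beta$ and $\|A\|_{\mathrm{op}}\le\beta^{-2}$. By \eqref{eq:testA},
\[
\E[Y\one_{Q_\varepsilon}]=\E\bigl[(\tr(AC)+m^\top Am)\one_{Q_\varepsilon}\bigr]\le\frac{\varepsilon\Gamma+\varepsilon^2}{\beta^2}\le\frac{2\varepsilon}{\Gamma}\,\E Y .
\]
The inequality of \citet[Theorem~8]{carbery} gives a universal $c_0$ such that $\Prob(|Y|\le\alpha\,\E|Y|)\le c_0\sqrt\alpha$ for all $\alpha>0$, whenever $Y$ is a quadratic polynomial of a log-concave vector and $\E|Y|>0$. With Markov's inequality,
\[
\Prob(Q_\varepsilon)\le c_0\sqrt\alpha+\frac{2\varepsilon}{\alpha\Gamma}.
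\]
Taking $\alpha=(\varepsilon/\Gamma)^{2/3}$ proves the claim with $c=c_0+2$. \done

\end{document}
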